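# A short proof of the spherical section property for Gaussian and Bernoulli matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $A$ be an $m\times n$ matrix, $m<n$, whose entries are independent standard Gaussians or independent uniform signs. We give a short, self-contained proof that, with probability at least $1-e^{-m/100}$, the null space of $A$ has the spherical section property with distortion $10^4\log(1000n/m)$. This is the order of the Kashin–Garnaev–Gluskin bound, and it implies Vavasis's theorem, whose distortion has an extra factor $\log n$. The proof applies one elementary inequality to each row in turn. It uses no net, union bound, singular value estimate or concentration theorem.

## 1 Introduction

Compressive sensing recovers a sparse vector $\bar{\mathbf x}\in\mathbf R^n$ from $m\ll n$ measurements $A\bar{\mathbf x}$ by minimizing the 1-norm among all vectors consistent with them. Kashin and Temlyakov [6] and Zhang [19] showed that the basic guarantees for exact measurements follow from one fact about $\operatorname{null}(A)$: on this subspace, the 1-norm is much larger than the 2-norm. This is the spherical section property. Subspaces that have it go back to Kashin [5] and to Garnaev and Gluskin [2], whose bound was extended to null spaces of subgaussian matrices by Mendelson, Pajor and Tomczak-Jaegermann [13]. Vavasis [17] gave an elementary proof for Gaussian and Bernoulli matrices, at the price of a factor $\log n$ in the distortion.

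The short proofs known to us follow one of three routes.

The first controls $A$ on sparse vectors and then passes to general vectors. Makovoz [11] and Vavasis [17] use nets and a decomposition into blocks, as does the combination of Baraniuk et al. [1] with [6]. Lecué and Mendelson [8] replace the blocks by Maurey's sampling argument. They still need a uniform lower bound on sparse vectors and a separate upper bound on the column norms.

The second route is Gordon's escape theorem [3], brought to sparse recovery by Rudelson and Vershynin [14]. It rests on Gaussian comparison and does not cover Bernoulli matrices.

The third route is the closest to ours. It bounds $\|A\mathbf x\|$ from below in terms of the supremum of a single linear form, the sum of the rows of $A$. Examples are the small-ball method of Koltchinskii and Mendelson [7, 12], presented by Tropp [16, Proposition 5.1], and Vershynin's proof of the $M^*$ bound [18, Section 5]. This route uses symmetrization and the contraction principle, followed by a concentration inequality to make the failure probability exponentially small.

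We also reduce to the sum of the rows, but all three tools are replaced by Lemma 3 below, whose proof is a few lines long. The lemma multiplies an expected maximum by a constant factor for each row, so the exponential probability comes from applying it $m$ times. Beyond that, we use only Fubini's theorem and the inequalities of Hölder and Markov.

Several ideas are borrowed. Treating one summand at a time while conditioning on the others is how the contraction principle itself is proved [10, Theorem 4.12]. Lecué and Rigollet [9] and Kanade, Rebeschini and Vaškevičius [4] obtain exponential tails by applying symmetrization and contraction to the Laplace transform of a supremum. The thresholding in Section 5 is the standard device for estimating Gaussian widths in sparse recovery; see Stojnic [15] and [16, Section 4.3]. The moment comparison in Section 3 is the classical proof of Khintchine's inequality. Our contribution is Lemma 3, for which we know no earlier source, and the proof built on it.

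## 2 Spherical section property

**Definition 1.** *Given $m$, a subspace $V\subset\mathbf R^n$ of codimension at most $m$ has the* spherical section property *with* distortion $\Delta$ *if*

$$\|\mathbf v\|_1\ge\sqrt{m/\Delta}\,\|\mathbf v\|_2\qquad\text{for all }\mathbf v\in V.\tag{1}$$

In [17] the codimension is taken to be exactly $m$, although a Bernoulli matrix may have rank $r<m$. What is proved there and here is (1) with $m$ equal to the number of rows. This implies (1) with $r$ in place of $m$, so either reading of the definition is covered.

Write $\mathcal B$ for the uniform distribution on $\{-1,1\}$. Logarithms are natural.

**Theorem 1.** *Let $1\le m<n$, and let $A$ be an $m\times n$ matrix with i.i.d. entries drawn from $N(0,1)$ or from $\mathcal B$. With probability at least $1-e^{-m/100}$,*

$$\|A\mathbf x\|_1+2\sqrt{m\log(1000n/m)}\;\|\mathbf x\|_1\ \ge\ \frac{m}{50}\,\|\mathbf x\|_2\qquad\text{for all }\mathbf x\in\mathbf R^n.\tag{2}$$

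*On this event, $\operatorname{null}(A)$ has the spherical section property with distortion $\Delta=10^4\log(1000n/m)$.*

The second assertion is (2) restricted to $A\mathbf x=\mathbf 0$. Since $n\ge2$,

$$\Delta\le 7\cdot10^4\,(1+\log(n/m))\le 2\cdot 10^5\,\log(n)\,(1+\log(n/m)).$$

Thus Theorem 1 contains [17, Theorem 1], with $C_0=2\cdot10^5$ and $C_1=1/100$ for both distributions. We have not tried to optimize the constants.

Section 3 records the two facts that we need about the entries. Section 4 proves the inequality for one row, and Section 5 deduces the theorem.

## 3 Required properties of the distribution

Write $s_+=\max(s,0)$. In both properties below, $\mathbf a$ is a vector of any length with i.i.d. entries from the given distribution, and $\mathbf x$ is any fixed unit vector of the same length.

**Property Q1.** $E\big((\mathbf a^T\mathbf x)_+\big)\ge 1/4$.

**Property Q2.** $E\big(\exp((\mathbf a^T\mathbf x)^2/4)\big)\le 2$.

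**Lemma 2.** *Both $N(0,1)$ and $\mathcal B$ have Properties* **Q1** *and* **Q2**.

*Proof.* Let $\xi=\mathbf a^T\mathbf x$ and $g\sim N(0,1)$. Then $\xi$ is symmetric and $E(\xi^2)=1$. We claim that $E(\xi^{2k})\le E(g^{2k})$ for every $k\ge1$. For Gaussian entries, $\xi$ has the law of $g$. For Bernoulli entries, expand $(\sum_j a_jx_j)^{2k}$. A monomial containing an odd power of some $a_j$ has mean zero under either distribution. The other monomials have nonnegative coefficients, and $E(a_j^{2l})=1\le E(g^{2l})$. So the Bernoulli moment is at most the Gaussian one.

Summing the exponential series gives $E(e^{\xi^2/4})\le E(e^{g^2/4})=\sqrt2$, which proves **Q2**. By Hölder's inequality and $E(\xi^4)\le3$,

$$1=E(\xi^2)\le E(|\xi|)^{2/3}E(\xi^4)^{1/3}\le\big(3E(|\xi|)^2\big)^{1/3}.$$

Hence $E(\xi_+)=E(|\xi|)/2\ge1/(2\sqrt3)>1/4$, which proves **Q1**. □

## 4 Replacing one row

Let $S$ be the Euclidean unit sphere of $\mathbf R^n$. The next lemma says that replacing $-|\mathbf a^T\mathbf x|$ by $\mathbf a^T\mathbf x$ in an exponent raises the expected maximum by a definite factor.

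**Lemma 3.** *Let $\mathbf a\in\mathbf R^n$ have i.i.d. entries from a distribution with Property* **Q1**. *Let $w:S\to[0,\infty)$ be a fixed continuous function, let $\lambda>0$, and put*

$$L=\max_{\mathbf x\in S}\,w(\mathbf x)\,e^{-\lambda|\mathbf a^T\mathbf x|},\qquad R=\max_{\mathbf x\in S}\,w(\mathbf x)\,e^{\lambda\mathbf a^T\mathbf x}.$$

*Then $(1+\lambda/4)\,E(L)\le E(R)$.*

*Proof.* Let $\mathbf y$ maximize $w$; this point does not depend on $\mathbf a$. We have

$$L\le R,\qquad L\le w(\mathbf y),\qquad R\ge w(\mathbf y)\,(1+\lambda\mathbf a^T\mathbf y),$$

the last because $e^s\ge1+s$. So $R-L$ is at least $0$ and at least $\lambda w(\mathbf y)\,\mathbf a^T\mathbf y$. That is,

$$R\ge L+\lambda w(\mathbf y)\,(\mathbf a^T\mathbf y)_+ .$$

By **Q1**, $E(R)\ge E(L)+\lambda w(\mathbf y)/4\ge(1+\lambda/4)E(L)$. □

## 5 Proof of the main theorem

Let $\mathbf a_1^T,\dots,\mathbf a_m^T$ be the rows of $A$. Set $\lambda=1/8$ and $t=2\sqrt{\log(1000n/m)}$. For $k=0,\dots,m$, define

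$$Z_k=\max_{\mathbf x\in S}\ \exp\Big(\lambda\sum_{i\le k}\mathbf a_i^T\mathbf x-\lambda\sum_{i>k}|\mathbf a_i^T\mathbf x|-\lambda t\sqrt m\,\|\mathbf x\|_1\Big).$$

In particular,

$$Z_0=\exp\Big(-\tfrac18\min_{\mathbf x\in S}\big(\|A\mathbf x\|_1+t\sqrt m\,\|\mathbf x\|_1\big)\Big),$$

so by homogeneity (2) holds exactly when $Z_0\le e^{-m/400}$.

**From $Z_0$ to $Z_m$.** Condition on all rows except $\mathbf a_k$. Then $Z_{k-1}$ and $Z_k$ are the quantities $L$ and $R$ of Lemma 3, with $\mathbf a=\mathbf a_k$ and with $w$ collecting the factors that do not involve $\mathbf a_k$. Averaging over the other rows gives $(33/32)E(Z_{k-1})\le E(Z_k)$. Therefore

$$E(Z_0)\le(32/33)^m\,E(Z_m)\le e^{-m/33}\,E(Z_m).\tag{3}$$

**Bounding $Z_m$.** Let $\mathbf u=(\mathbf a_1+\dots+\mathbf a_m)/\sqrt m$, and define $\mathbf b$ by $b_j=(|u_j|-t)_+$. For $\mathbf x\in S$,

$$\mathbf u^T\mathbf x-t\|\mathbf x\|_1\le\sum_j b_j|x_j|\le\|\mathbf b\|_2,$$

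and so

$$Z_m\le\exp\big(\lambda\sqrt m\,\|\mathbf b\|_2\big)\le\exp\big(\lambda^2m+\|\mathbf b\|_2^2/4\big)=e^{m/64}\prod_{j=1}^n e^{b_j^2/4}.$$

Each $u_j$ is the inner product of column $j$ of $A$ with a fixed unit vector. Hence the $u_j$ are independent, and **Q2** applies to each of them. Either $b_j=0$ or $b_j^2\le u_j^2-t^2$, so

$$E\big(e^{b_j^2/4}\big)\le1+e^{-t^2/4}E\big(e^{u_j^2/4}\big)\le1+\frac{m}{500n}.$$

Multiplying these $n$ bounds, we obtain

$$E(Z_m)\le e^{m/64+m/500}.\tag{4}$$

**Conclusion.** By Markov's inequality, (3) and (4),

$$\operatorname{Prob}\big(Z_0>e^{-m/400}\big)\le\exp\Big(m\Big(\frac1{400}+\frac1{64}+\frac1{500}-\frac1{33}\Big)\Big)\le e^{-m/100}.$$

This proves Theorem 1. □
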